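# Learning Observable Heaviside RNN Language Models from Text and from Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network language model (RNN LM) with $D$ Heaviside neurons is a deterministic probabilistic automaton with up to $2^D$ states. We ask when it can be learned in time polynomial in the number of neurons. We study softmax models that are *observable*: the hidden state is a well-conditioned linear function of the symbols and logits so far, and no next-symbol probability is too small. The learner sees neither states nor logits.

We show that observable models of constant fan-in are learnable in total variation from sampled text in polynomial time, with no mixing, contraction, or randomness assumption on the recurrence. The exponent is linear in the fan-in. This is necessary for statistical query learners, and for all learners if detecting $k$-sparse noisy parities takes time $n^{\Omega(k)}$. For unbounded fan-in, statistical query learning from text has complexity $2^{\Omega(D)}$, even with polynomially bounded integer weights and a well-conditioned output matrix of full column rank. Yet every observable model with these two properties is learnable in polynomial time if the learner may sample the next symbol after a prompt.

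## 1 Introduction

A **language model** (LM) assigns probabilities to the strings over an alphabet. To **learn** an LM is to produce another one that is close to it in total variation. A learner works **from text** if it receives independent strings drawn from the LM, and **from prompts** if it may choose a prefix and sample the next symbol. This paper asks which recurrent LMs can be learned efficiently in each way.

Svete and Cotterell (2023) prove that Elman RNN LMs with Heaviside activations (HRNN LMs) define exactly the distributions of deterministic probabilistic finite-state automata (DPFSAs). They point out that the network can be exponentially smaller than its automaton, and suggest that this sharing of parameters lets the automaton be learned efficiently from data.

Known results on automata do not confirm the suggestion. The classical learners build the automaton one state at a time (Ron et al., 1998; Clark and Thollard, 2004), so they gain nothing from a compact network. Moreover, small DPFSAs already encode noisy parities (Kearns et al., 1994). That obstacle relies on a bit of state that has no effect on the predictions until the string ends. We therefore study models whose predictions reflect their state, and quantify this by a parameter $\kappa$ (§2.1).

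Two difficulties remain. A long prefix is almost never seen twice, so each prediction is observed through a single random symbol. The learner must also feed its estimated state back into its estimated recurrence. If each step multiplies the error by a constant, the number of samples grows exponentially with the string length.

We show that finiteness of the state space prevents this growth for sparse networks (§3), that dense networks remain hard to learn from text (§4), and that prompts remove this hardness (§5). Table 1 summarizes the results.

| Access | Class of HRNN LMs | Complexity |
|---|---|---|
| Text | $\kappa$-observable, fan-in $k$ | Time $(\kappa/\epsilon)^{O(k)}$ (Thm. 3.1) |
| Text | Directly observable, fixed fan-in $k$, $\kappa=O_k(D)$ | $D^{\Omega(k)}$ for statistical queries, or assuming sparse parity hardness (Thms. 4.1, 4.2) |
| Text | Directly observable, $\kappa=O(D^4)$, integer weights $O(D)$ | $2^{\Omega(D)}$ for statistical queries (Thm. 4.1) |
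| Prompts | Directly $\kappa$-observable, integer weights at most $W$ | Time $(\kappa W/\epsilon)^{O(1)}$ (Thm. 5.1) |

*Table 1: Learning to total variation distance $\epsilon$. The lower bounds take $\epsilon$ of order $1/D$.*

## 2 Recurrent Neural Language Models

Let $\Sigma$ be an alphabet of $K$ symbols, and let $\mathrm{EOS}\notin\Sigma$ end a string. We write $\varnothing$ for the empty string and $\mathbf e_y\in\mathbb R^K$ for the one-hot vector of $y$, with $\mathbf e_{\mathrm{EOS}}=\mathbf 0$. Unmarked norms are Euclidean or operator norms. Let $H(u)=\mathbb 1\{u>0\}$.

**Definition 2.1.** An **HRNN LM** of size $D$ has an initial state $\mathbf h(\varnothing)\in\{0,1\}^D$ and the recurrence
$$\mathbf h(wy)=H(\mathbf U\mathbf h(w)+\mathbf v_y).$$
Its **logits** are $\mathbf z(w)=\mathbf E\mathbf h(w)\in\mathbb R^K$, and
$$p(y\mid w)=\frac{\exp\langle \mathbf z(w),\mathbf e_y\rangle}{1+\sum_{a\in\Sigma}\exp z_a(w)},\qquad y\in\Sigma\cup\{\mathrm{EOS}\}.$$
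Its **weights** are the entries of $\mathbf U$ and the $\mathbf v_y$. It has **fan-in** $k$ if each row of $\mathbf U$ has at most $k$ nonzero entries.

This is the softmax model of Svete and Cotterell (2023) with real parameters. We absorb the bias into $\mathbf v_y$ and subtract the EOS row from the other rows of the output matrix.

### 2.1 Observability

The **trace** of $w=y_1\cdots y_t$ lists a constant, the symbols read, and the logits produced:
$$\mathbf o(w)=\big(1,\ \mathbf z(\varnothing),\ \mathbf e_{y_1},\ \mathbf z(y_1),\ \dots,\ \mathbf e_{y_t},\ \mathbf z(w)\big).$$

**Definition 2.2.** For an integer $\kappa\ge2$, an HRNN LM is **$\kappa$-observable** if

1. $D\le\kappa$, $\|\mathbf E\|\le\kappa$, and $p(y\mid w)\ge1/\kappa$ for all $w$ and all $y\in\Sigma\cup\{\mathrm{EOS}\}$;
2. for each $t$ there is a matrix $\mathbf F_t$ with $\|\mathbf F_t\|\le\kappa$ and $\mathbf h(w)=\mathbf F_t\mathbf o(w)$ for all $w\in\Sigma^t$.

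It is **directly $\kappa$-observable** if it satisfies (1) and $\|\mathbf E\mathbf x\|\ge\|\mathbf x\|/\kappa$ for all $\mathbf x\in\mathbb R^D$.

Condition (1) implies $K<\kappa$, $\|\mathbf z(w)\|_\infty\le\ln\kappa$, and $\|\mathbf z(w)\|\le\kappa$. Direct observability implies (2), by applying the pseudoinverse of $\mathbf E$ to the last logit vector.

**On the alphabet size.** Direct observability needs $K\ge D$, but observability is possible with two symbols. Let the neurons form a shift register whose first cell $b_t$ is any threshold function of the current symbol and $k$ cells. Let $b_t$ be the difference of the two logits, and let one constant neuron keep EOS rare. The state can then be read from the last logit vectors. With $n$ cells, the rule $b_t=y_t\vee b_{t-n}$ already gives $2^n$ inequivalent states.

### 2.2 Learning

A learner is given $\Sigma$, a rational $\epsilon\in(0,1/3)$, and the bounds that define the class. It is given none of the matrices. With probability at least $1-\epsilon$, it must output an LM $\hat p$ with
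$$\mathrm{TV}(p,\hat p)=\tfrac12\sum_w|p(w)-\hat p(w)|\le\epsilon.$$
The logits $\hat{\mathbf z}(w)$ of $\hat p$ must be computable in polynomial time from its description and $w$.

Given $\eta>0$, call $w$ **accurate** if $\|\hat{\mathbf z}(u)-\mathbf z(u)\|\le\eta$ for every prefix $u$ of $w$, including $w$ itself. Both of our algorithms use the following criterion. All proofs are in App. A.

**Lemma 2.3.** *If $p$ is $\kappa$-observable and $w\sim p$ is accurate with probability at least $1-\beta$, then $\mathrm{TV}(p,\hat p)\le\beta+2\kappa\eta$.*

## 3 Sparse Observable HRNN LMs Can Be Learned from Text

**Theorem 3.1.** *For $1\le k\le\kappa$, the $\kappa$-observable HRNN LMs of fan-in $k$ can be learned from text in time $(\kappa/\epsilon)^{O(k)}$. The output is itself an HRNN LM. The same holds if each neuron of the target is an arbitrary Boolean function of the current symbol and at most $k$ neurons.*

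The learner fits one position at a time. Suppose its estimates up to position $t-1$ have error $\eta$. Because the state is binary, some low-degree polynomial of these estimates predicts the next logits with error of order $\eta^2$. Regression inflates this error by a large factor, but the factor does not depend on $\eta$. For small enough $\eta$, the new error is again at most $\eta$.

This argument needs a bound on *every* input used in the next regression, since an average bound would not be squared. The learner therefore discards the prefixes on which it cannot certify its estimate. The discarded probability adds up over positions and is never multiplied.

### 3.1 The Construction

**Parameters.** Set
$$T=\lceil\kappa\ln(4/\epsilon)\rceil,\quad \Gamma=(2T+2)\kappa,\quad d=3k,\quad N=(\Gamma+1)^d,\quad M=\Gamma^{11k},$$
$$\delta=\frac{\epsilon^2}{16KT},\quad \rho=\frac{2N}{\delta},\quad \eta=\frac1{50\Gamma^{15}\rho},\quad n=\Big\lceil\frac{100\,\Gamma^{20}\rho NK}{\delta\eta^2}\Big\rceil .$$
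Then $\Gamma\ge8$, and strings of length at most $T$ have traces of dimension at most $\Gamma$.

**Features.** Fix a rational staircase function $\mathrm{st}(u)=c_0+\sum_jc_jH(u-\theta_j)$ within $\eta^2/(MN)$ of $u^d$ on $[-d\Gamma,d\Gamma]$. A uniform grid of $(\kappa/\epsilon)^{O(k)}$ thresholds suffices.

Let $\hat{\mathbf o}(w)$ be the trace with the logits replaced by the learner's estimates. Define
$$\boldsymbol\psi(w)=\big(\mathrm{st}(\langle\boldsymbol\ell,\hat{\mathbf o}(w)\rangle)\big)_{\boldsymbol\ell},$$
where $\boldsymbol\ell$ ranges over the nonnegative integer vectors with $\|\boldsymbol\ell\|_1\le d$. There are at most $N$ features.

**Training.** Estimate $\hat{\mathbf z}(\varnothing)$ to error $\eta$ from first-symbol frequencies, and declare $\varnothing$ **trusted**. For $t=1,\dots,T$ and each $y\in\Sigma$, run the following stage.

1. Draw $n$ fresh strings. Keep those that begin with $wy$ for a trusted $w\in\Sigma^{t-1}$. For the $j$th kept string, let $\boldsymbol\psi_j=\boldsymbol\psi(w)$ and let $a_j$ be the symbol after $wy$, possibly EOS.
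2. With $\Lambda(\mathbf z)=\ln(1+\sum_a e^{z_a})$, minimize the cross-entropy
$$\sum_j\big(\Lambda(\boldsymbol\Theta\boldsymbol\psi_j)-\langle\boldsymbol\Theta\boldsymbol\psi_j,\mathbf e_{a_j}\rangle\big)$$
to additive error $1$, subject to $\|\boldsymbol\Theta\|_F\le M$ and $\|\boldsymbol\Theta\boldsymbol\psi_j\|_\infty\le\lceil\ln\kappa\rceil+1$ for all $j$. Call the solution $\boldsymbol\Theta_{t,y}$.
3. Set $\hat{\mathbf z}(wy)=\boldsymbol\Theta_{t,y}\boldsymbol\psi(w)$ for all $w\in\Sigma^{t-1}$.
4. Let $\mathbf G=\mathbf I/(4M^2)+\sum_j\boldsymbol\psi_j\boldsymbol\psi_j^\top$. Declare $wy$ trusted if $w$ is trusted and $\boldsymbol\psi(w)^\top\mathbf G^{-1}\boldsymbol\psi(w)\le\rho/n$.

Strings longer than $T$ receive zero logits. The trusted set is represented by the test in step 4 and is never enumerated.

### 3.2 Correctness

Theorem 3.1 follows from three lemmas.

**Lemma 3.2.** *For every stage $(t,y)$ there is a matrix $\boldsymbol\Theta^*$ with $\|\boldsymbol\Theta^*\|_F\le M$ such that every accurate $w\in\Sigma^{t-1}$ satisfies*
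$$\|\boldsymbol\Theta^*\boldsymbol\psi(w)-\mathbf z(wy)\|\le5\Gamma^5\eta^2.$$

**Lemma 3.3.** *Condition on everything before stage $(t,y)$.*

*(a) If all trusted strings of length $t-1$ are accurate, then with probability at least $1-\delta$ so are all strings that this stage declares trusted.*

*(b) The probability, over this stage and a fresh string, that the fresh string begins with an untrusted $wy$ with $w\in\Sigma^{t-1}$ trusted is at most $\delta$.*

**Lemma 3.4.** *The function $\hat{\mathbf z}$ is the logit function of an HRNN LM that can be constructed in time $(\kappa/\epsilon)^{O(k)}$.*

## 4 Lower Bounds on Learning from Text

We now ask whether the dependence on the fan-in can be avoided. A **statistical query** (SQ) learner with tolerance $\tau$ accesses the text by choosing functions $\phi\colon\Sigma^*\to[-1,1]$ and receiving $\mathbb E_p\phi$ up to error $\tau$ (Kearns, 1998; Feldman et al., 2017). Its computation is unrestricted.

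**Theorem 4.1.** *There are families of directly $\kappa$-observable HRNN LMs with integer weights that have the following properties as $n\to\infty$.*

*(a) For each fixed $k\ge5$, one family has size $2n+k+2$, fan-in $k+1$, and $\kappa=O_k(n)$. For some $\epsilon=\Omega_k(1/n)$, learning it with tolerance $n^{-k/4}$ takes $\Omega_k(n^{k/2})$ statistical queries.*

*(b) One family has size $3n+2$, weights of magnitude at most $2n$, and $\kappa=O(n^4)$. For some $\epsilon=\Omega(1/n)$, learning it with tolerance $2^{-n/25}$ takes $2^{\Omega(n)}$ statistical queries.*

For general learners we give a reduction. In the **$k$-sparse noisy parity** problem, one receives uniform vectors $\mathbf u\in\{\pm1\}^n$ with labels. Either the labels are independent uniform signs, or they equal $\prod_{i\in S}u_i$ for an unknown $k$-element set $S$, each flipped independently with probability $1/4$. The task is to decide which. It is conjectured to need time $n^{\Omega(k)}$; see Feldman et al. (2009) and Valiant (2015) for reductions and algorithms.

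**Theorem 4.2.** *Fix $k\ge1$ and $c\ge1$. If directly $\kappa$-observable HRNN LMs of fan-in $k+1$ can be learned from text in time $O_k((\kappa/\epsilon)^c)$, then $k$-sparse noisy parity can be solved in randomized time $O_k(n^{O(c)})$. The constant in the exponent is absolute.*

Both theorems use a network that stores $n$ random bits and counts the ones in a secret set. It then emits a symbol whose distribution depends on the count. Observability constrains the *logarithms* of these probabilities, while statistics of the text are linear in the probabilities themselves. We choose probabilities that oscillate rapidly with the count but whose logarithms form a matrix of full column rank.

## 5 Directly Observable HRNN LMs Can Be Learned from Prompts

**Theorem 5.1.** *Directly $\kappa$-observable HRNN LMs with integer weights of magnitude at most $W\ge1$ and arbitrary fan-in can be learned from prompts in time $(\kappa W/\epsilon)^{O(1)}$. The output is a DPFSA whose transitions are computed by a polynomial-time program.*

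In particular, the family of Theorem 4.1(b) is learnable from prompts in polynomial time.

Repeated prompting estimates $\mathbf z(w)$, which is the hidden state in an unknown basis. The learner does not try to find that basis. Let $\mathbf F$ be the pseudoinverse of $\mathbf E$, with rows $\mathbf f_i^\top$. Since the state is binary, the logits satisfy $(\mathbf f_i^\top\mathbf z)^2=\mathbf f_i^\top\mathbf z$.

Replacing $\mathbf z\mathbf z^\top$ by a matrix $\mathbf Z\succeq\mathbf z\mathbf z^\top$ makes these equations linear, and they still confine $\mathbf F\mathbf z$ to the unit cube. A Heaviside layer maximizes a linear function over that cube. The next logit vector therefore approximately minimizes a convex energy
$$\mathcal E_{\mathbf A,\mathbf B}(\mathbf x,X)=X^\top\mathbf AX-\mathbf z^\top\mathbf B\mathbf x,\qquad \mathbf A\succeq0, \tag{1}$$
over
$$\mathcal K=\{X=(\mathbf z,\mathbf Z):\mathbf Z\succeq\mathbf z\mathbf z^\top,\ \operatorname{tr}\mathbf Z\le4\kappa^2\}.$$
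Here $X$ is treated as a vector, and $\mathbf x$ is the current logit estimate with a $1$ appended. The energy is linear in $(\mathbf A,\mathbf B)$, so a perceptron can learn it. Training on the learner's own estimates keeps errors from accumulating.

## 6 Discussion

**Parameter sharing.** For observable models of bounded fan-in, Theorem 3.1 confirms the suggestion of Svete and Cotterell (2023). An exponentially large automaton can be learned from ordinary text at a cost polynomial in the size of its network. The dynamics need not forget the past: errors shrink because the valid states are isolated points.

**Observability and access.** For hidden Markov models, well-conditioned transition and emission matrices suffice for learning from text (Mossel and Roch, 2006; Hsu et al., 2012). Theorem 4.1 shows that, for SQ learners of HRNN LMs, a well-conditioned output matrix does not. The additional access that Theorem 5.1 needs is mild. Its learner only resamples the next symbol at prefixes of strings that the model itself generated.

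## 7 Related Work

The closest guarantees from text are those of Ron et al. (1998) and Clark and Thollard (2004), which are polynomial in the number of states of a distinguishable automaton. Weiss et al. (2019) extract explicit DPFSAs from RNN LMs using probability queries.

With prompts, Mahajan et al. (2023) and Liu and Moitra (2025) learn LMs of low rank. Golowich et al. (2025) learn LMs of low logit rank from logit queries. These guarantees are polynomial in a rank, which the number of neurons does not bound polynomially. For example, a sparse network with a logit equal to the inner product modulo 2 of two stored blocks has exponential logit rank.

Other results on learning recurrences observe the state. This includes work on Boolean networks of bounded in-degree (Akutsu et al., 1999) and on stable nonlinear systems (Oymak, 2019; Foster et al., 2020). In learning from chains of thought, the intermediate values are written in the text (Malach, 2024; Joshi et al., 2025). Here they only bias the symbols.

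Carlini et al. (2024) recover an LM's output matrix from its logits up to a change of basis. Ge et al. (2019) use quadratic identities to resolve such an ambiguity in two-layer ReLU networks with symmetric inputs.

Several of our tools are borrowed. The polynomial $3u^2-2u^3$ behind Lemma 3.2 is the restoring map of von Neumann (1956). Abstaining on inputs of high leverage comes from "knows what it knows" regression (Strehl and Littman, 2007; Li et al., 2008). Training position by position on one's own estimates follows Ross and Bagnell (2010) and Sun et al. (2016). Section 4 uses the near-orthogonality method of Blum et al. (1994), with periodic targets as in Shamir (2018). Section 5 combines the standard semidefinite relaxation of Boolean constraints (Lovász and Schrijver, 1991) with the structured perceptron (Collins, 2002).

## 8 Conclusion

Observable HRNN LMs can be learned from text with an exponent linear in their fan-in. This dependence is necessary for SQ learners and, under the sparse parity conjecture, for all learners. For directly observable models with small integer weights, prompts give a polynomial-time algorithm at every fan-in.

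## Limitations

The algorithms assume that the target belongs to the stated class. They do not recover its weights, and their polynomials are too large for practical use. Observability excludes zero probabilities and any state that cannot be read linearly from the trace. Theorem 5.1 does not cover indirect observability or exponentially large weights in polynomial time. The lower bounds concern inverse-polynomial accuracy and are unconditional only for SQ learners. We prove nothing about continuous activations or end-to-end gradient training.

## Ethics Statement

Theorem 5.1 describes a way of copying a model through a sampling interface. It concerns an idealized class and is not a practical attack.

## References

Akutsu, Miyano, and Kuhara. 1999. Identification of genetic networks from a small number of gene expression patterns under the Boolean network model. *PSB*.

Blum, Furst, Jackson, Kearns, Mansour, and Rudich. 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

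Carlini et al. 2024. Stealing part of a production language model. *ICML*.

Clark and Thollard. 2004. PAC-learnability of probabilistic deterministic finite state automata. *JMLR*.

Collins. 2002. Discriminative training methods for hidden Markov models. *EMNLP*.

Feldman, Gopalan, Khot, and Ponnuswami. 2009. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*

Feldman, Grigorescu, Reyzin, Vempala, and Xiao. 2017. Statistical algorithms and a lower bound for detecting planted cliques. *JACM*.

Foster, Rakhlin, and Sarkar. 2020. Learning nonlinear dynamical systems from a single trajectory. *L4DC*.

Ge, Kuditipudi, Li, and Wang. 2019. Learning two-layer neural networks with symmetric inputs. *ICLR*.

Golowich, Liu, and Shetty. 2025. Provably learning from modern language models via low logit rank. arXiv:2512.09892.

Grötschel, Lovász, and Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

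Hsu, Kakade, and Zhang. 2012. A spectral algorithm for learning hidden Markov models. *JCSS*.

Joshi et al. 2025. A theory of learning with autoregressive chain of thought. *COLT*.

Kearns. 1998. Efficient noise-tolerant learning from statistical queries. *JACM*.

Kearns, Mansour, Ron, Rubinfeld, Schapire, and Sellie. 1994. On the learnability of discrete distributions. *STOC*.

Li, Littman, and Walsh. 2008. Knows what it knows: A framework for self-aware learning. *ICML*.

Liu and Moitra. 2025. Model stealing for any low-rank language model. *STOC*.

Lovász and Schrijver. 1991. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.*

Mahajan, Kakade, Krishnamurthy, and Zhang. 2023. Learning hidden Markov models using conditional samples. *COLT*.

Malach. 2024. Auto-regressive next-token predictors are universal learners. *ICML*.

Mossel and Roch. 2006. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*

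Oymak. 2019. Stochastic gradient descent learns state equations with nonlinear activations. *COLT*.

Ron, Singer, and Tishby. 1998. On the learnability and usage of acyclic probabilistic finite automata. *JCSS*.

Ross and Bagnell. 2010. Efficient reductions for imitation learning. *AISTATS*.

Shamir. 2018. Distribution-specific hardness of learning neural networks. *JMLR*.

Strehl and Littman. 2007. Online linear regression and its application to model-based reinforcement learning. *NeurIPS*.

Sun, Venkatraman, Boots, and Bagnell. 2016. Learning to filter with predictive state inference machines. *ICML*.

Svete and Cotterell. 2023. Recurrent neural language models as probabilistic finite-state automata. *EMNLP*.

Valiant, G. 2015. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM*.

von Neumann. 1956. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*.

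Weiss, Goldberg, and Yahav. 2019. Learning deterministic weighted automata with queries and counterexamples. *NeurIPS*.

## A Proofs

### A.1 Preliminaries

**Fact A.1** (Grötschel et al., 1988, §4.3). *Consider a convex body with a polynomial-time membership test and known inner and outer balls. Consider also a convex function, computable to any accuracy in polynomial time, with a known Lipschitz constant near the body. A rational feasible point within $\gamma$ of the minimum value can be found deterministically in time polynomial in the input length and $\log(1/\gamma)$.*

The ellipsoid method returns a nearly feasible point. Moving it slightly toward the center of the inner ball makes it feasible.

We also use a consequence of Hoeffding's inequality. Since all probabilities are at least $1/\kappa$, a sample of size $(\kappa/\nu)^{O(1)}\log(2/\beta)$ from $p(\cdot\mid w)$ determines $\mathbf z(w)$ to error $\nu<1$ with probability at least $1-\beta$.

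**Proof of Lemma 2.3.** Changing each logit by at most $\eta$ changes each log-probability by at most $2\eta$. An accurate $w$ therefore has
$$\hat p(w)\ge p(w)e^{-2\eta(|w|+1)}\ge p(w)\big(1-2\eta(|w|+1)\big).$$
Since EOS always has probability at least $1/\kappa$, we have $\mathbb E_p(|w|+1)\le\kappa$. Hence $\mathrm{TV}(p,\hat p)=\sum_w(p(w)-\hat p(w))_+\le\beta+2\kappa\eta$. ∎

### A.2 Learning from Text

**Proof of Lemma 3.2.** Let $r(u)=3u^2-2u^3$. For $b\in\{0,1\}$ and $|u-b|\le1/2$,
$$r(u)\in[0,1]\qquad\text{and}\qquad|r(u)-b|\le4(u-b)^2.$$
Let $g_i$ be the multilinear extension of the update of neuron $i$ on symbol $y$. It has at most $k$ variables, and the absolute values of its coefficients sum to at most $3^k$. On $[0,1]^D$ it is $1$-Lipschitz for the $\ell_1$ norm. With $r$ applied coordinatewise, define
$$P(\mathbf x)=\mathbf E\,\mathbf g\big(r(\mathbf F_{t-1}\mathbf x)\big),$$
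a polynomial map of degree at most $d$.

If $w$ is accurate, then $\|\mathbf F_{t-1}\hat{\mathbf o}(w)-\mathbf h(w)\|\le\kappa\sqrt T\eta\le1/2$. Consequently $\|r(\mathbf F_{t-1}\hat{\mathbf o}(w))-\mathbf h(w)\|_1\le4\kappa^2T\eta^2$, and
$$\|P(\hat{\mathbf o}(w))-\mathbf z(wy)\|\le\kappa\sqrt D\cdot4\kappa^2T\eta^2\le4\Gamma^5\eta^2.$$

It remains to express $P$ in the features. The rows of $\mathbf E$ and $\mathbf F_{t-1}$ have $\ell_1$ norm at most $\Gamma^{3/2}$. The coefficients of each coordinate of $P$ thus have absolute sum at most $\Gamma^{3/2}3^k(5\Gamma^{9/2})^k\le\Gamma^{9k}$. Pad every monomial to degree $d$ using the constant coordinate of the trace, and apply the polarization identity
$$u_1\cdots u_d=\frac1{d!}\sum_{J\subseteq[d]}(-1)^{d-|J|}\Big(\sum_{i\in J}u_i\Big)^d.$$
This gives $P(\hat{\mathbf o})=\boldsymbol\Theta^*(\langle\boldsymbol\ell,\hat{\mathbf o}\rangle^d)_{\boldsymbol\ell}$. Since $2^d/d!\le2$, we have $\|\boldsymbol\Theta^*\|_F\le2\sqrt K\,\Gamma^{9k}\le M$.

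For accurate $w$ we have $|\langle\boldsymbol\ell,\hat{\mathbf o}(w)\rangle|\le d\Gamma$. Replacing the powers by staircases therefore adds error at most $M\sqrt N\cdot\eta^2/(MN)\le\eta^2$. ∎

**Proof of Lemma 3.3(a).** Put $b=5\Gamma^5\eta^2\le1$. By Lemma 3.2, $\boldsymbol\Theta^*$ is feasible in step 2. Condition on which strings are kept and on their prefixes $w_jy$. The labels $a_j$ are then independent, with logits $\mathbf z_j=\mathbf z(w_jy)$.

The Hessian of $\Lambda$ is the covariance of $\mathbf e_a$ under the softmax distribution $\pi$, so it is at most $\mathbf I$. On the box allowed in step 2, every probability is at least $1/(e^4\kappa^3)\ge\Gamma^{-5}$. There,
$$\mathbf v^\top(\nabla^2\Lambda)\mathbf v\ge\sum_{a\in\Sigma}\pi_{\mathrm{EOS}}\pi_av_a^2\ge\mu\|\mathbf v\|^2,\qquad\mu=\Gamma^{-10}.$$

Let $\boldsymbol\Delta=((\boldsymbol\Theta_{t,y}-\boldsymbol\Theta^*)\boldsymbol\psi_j)_j$. It lies in the subspace $V=\{(\boldsymbol\Theta\boldsymbol\psi_j)_j:\boldsymbol\Theta\text{ arbitrary}\}$, which has dimension at most $NK$ and does not depend on the labels.

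View the loss as a function of the predicted logits. Its gradient at $(\boldsymbol\Theta^*\boldsymbol\psi_j)_j$ has blocks
$$\big(\nabla\Lambda(\boldsymbol\Theta^*\boldsymbol\psi_j)-\nabla\Lambda(\mathbf z_j)\big)+\boldsymbol\xi_j,\qquad \boldsymbol\xi_j=\nabla\Lambda(\mathbf z_j)-\mathbf e_{a_j}.$$
The first terms have total norm at most $b\sqrt n$. The vector $\boldsymbol\xi$ has mean zero and covariance at most $\mathbf I$. By Markov's inequality, its projection on $V$ has squared norm at most $NK/\delta$ with probability at least $1-\delta$.

On that event, put $C=b\sqrt n+\sqrt{NK/\delta}\ge1$. Strong convexity and approximate optimality give
$$\tfrac\mu2\|\boldsymbol\Delta\|^2\le C\|\boldsymbol\Delta\|+1,$$
so $\|\boldsymbol\Delta\|+1\le5C/\mu$. By the definition of $\mathbf G$,
$$\|(\boldsymbol\Theta_{t,y}-\boldsymbol\Theta^*)\mathbf G^{1/2}\|_F^2\le\|\boldsymbol\Delta\|^2+1.$$

In fact $\|\boldsymbol\Delta\|\le2C/\mu+\sqrt{2/\mu}$ and $\mu\le8^{-10}$, so this Frobenius norm is at most $4C/\mu$. For every trusted $wy$, Cauchy–Schwarz and Lemma 3.2 now give
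$$\|\hat{\mathbf z}(wy)-\mathbf z(wy)\|\le\sqrt{\frac\rho n}\cdot\frac{4C}\mu+b\le\frac5\mu\Big(b\sqrt\rho+\sqrt{\frac{\rho NK}{\delta n}}\Big).$$
The choices of $\eta$ and $n$ make each of the two terms on the right at most $\eta/2$. ∎

**Proof of Lemma 3.3(b).** Assign a vector $\boldsymbol\psi_j$ to each of the $n$ training strings and to the fresh string. Use the feature vector if step 1 would keep the string, and $\mathbf 0$ otherwise. These $n+1$ vectors are exchangeable.

Let $\mathbf G_+=\mathbf I/(4M^2)+\sum_{j=1}^{n+1}\boldsymbol\psi_j\boldsymbol\psi_j^\top$ and $l_j=\boldsymbol\psi_j^\top(\mathbf G_+-\boldsymbol\psi_j\boldsymbol\psi_j^\top)^{-1}\boldsymbol\psi_j$. The Sherman–Morrison formula gives
$$\sum_j\frac{l_j}{1+l_j}=\sum_j\boldsymbol\psi_j^\top\mathbf G_+^{-1}\boldsymbol\psi_j\le N.$$
Since $\rho/n\le1$, at most $2Nn/\rho=\delta n$ indices have $l_j>\rho/n$. By exchangeability, the fresh string is among them with probability at most $\delta$. ∎

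**Proof of Lemma 3.4.** Use clock neurons $q_0,\dots,q_T$, with $q_t$ on exactly after $t$ symbols. For each $(t,y)$, add a neuron that fires when $q_{t-1}$ is on and $y$ is read. For each $(t,y,\boldsymbol\ell,j)$, add a neuron that also requires $u>0$, where $u=\langle\boldsymbol\ell,\hat{\mathbf o}(y_1\cdots y_{t-1})\rangle-\theta_j$. Give each non-clock neuron a second, *latched* copy, which stays on once it has fired.

By induction on $t$, the vector $\hat{\mathbf o}(y_1\cdots y_{t-1})$ is an affine function of the latched neurons with time index below $t$. Hence so is $u$. Choose $C>|u|$ over all binary states. The required neuron has pre-activation
$$u+C\big(q_{t-1}+\mathbb 1\{\text{symbol}=y\}-2\big),$$
and its latched copy has an additional self-loop of weight $3C$. Taking $u=1$ gives the $(t,y)$ neurons.

Finally, $\hat{\mathbf z}(w)$ is a fixed linear function of $q_0$ and the unlatched neurons. These are all off when $|w|>T$. ∎

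**Proof of Theorem 3.1.** Make the initial estimate accurate with probability at least $1-\epsilon/4$. By Lemma 3.3(a) and induction, all trusted strings are then accurate, except with additional probability $KT\delta\le\epsilon/16$.

By Lemma 3.3(b), the $p$-mass of strings with an untrusted prefix of length at most $T$ has expectation at most $KT\delta=\epsilon^2/16$. It exceeds $\epsilon/4$ with probability at most $\epsilon/4$. Strings longer than $T$ have mass at most $(1-1/\kappa)^T\le\epsilon/4$. With probability at least $1-\epsilon$, Lemma 2.3 therefore gives $\mathrm{TV}(p,\hat p)\le\epsilon/2+2\kappa\eta\le\epsilon$.

Each stage takes time $(\kappa/\epsilon)^{O(k)}$ by Fact A.1. Bit lengths do not grow between stages, because the features take values in the fixed range of the staircase. Lemma 3.4 supplies the output network. The target's update rule was used only through the functions $g_i$, so they may be arbitrary Boolean functions of $k$ neurons. ∎

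### A.3 Lower Bounds

**The network.** Fix $1\le k\le n$ and a set $S\subseteq[n]$ with $|S|\le k$. Fix a set $\mathcal A$ of size $m$ and positive numbers $\omega_a(j)$, for $a\in\mathcal A$ and $0\le j\le k$, with $\sum_a\omega_a(j)=m$ for each $j$. Let $L_{a,j}=\ln\omega_a(j)$.

The network has *public* neurons $r_1,\dots,r_n,q_0,\dots,q_n$ and further neurons $g_0,\dots,g_k$. Initially only $q_0$ is on. A symbol is a pair $(a,b)$, where $a$ is a public neuron or an element of $\mathcal A$, and $b\in\{0,1,2\}$. On reading it, the network updates
$$r_1\leftarrow\mathbb 1\{b=0\},\qquad r_i\leftarrow r_{i-1},\qquad q_0\leftarrow0,\qquad q_i\leftarrow q_{i-1},$$
$$g_j\leftarrow H\Big(\sum_{i\in S}r_i-j+1+(k+1)(q_n-1)\Big).$$
Its size is $2n+k+2$, its fan-in is $k+1$, and its weights are integers of magnitude at most $2k$.

For public $a$, the logit of $(a,b)$ is $\ln2$ times the value of neuron $a$. For $a\in\mathcal A$, it is $\sum_jg_j(L_{a,j}-L_{a,j-1})$, with $L_{a,-1}=0$. Call this LM $p_S$.

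Let $\mathbf x$ be the register after $n$ symbols, and let $j_S(\mathbf x)=\sum_{i\in S}x_i$. For $a\in\mathcal A$, the exponentiated logit of $(a,b)$ is $\omega_a(j_S(\mathbf x))$ at position $n+2$ and $1$ at all other positions. The softmax denominator therefore depends only on the public neurons. It lies between $3m+6n+4$ and $3m+12n+7$.

The output matrix stacks three copies of a block-diagonal matrix. One block is $(\ln 2)\mathbf I$. The other is $\mathbf L$ times a difference matrix with singular values in $[1/(k+1),2]$. If $\mathbf L$ has full column rank, $p_S$ is thus directly observable with
$$\kappa=O\Big(\frac{n+m}{\min\omega}+\|\mathbf L\|+\frac{k+1}{\sigma_{\min}(\mathbf L)}\Big). \tag{2}$$

Call a string *marked* if its symbol at position $n+2$ has first component $a\in\mathcal A$. This has probability at least $m/(2(m+7n))$. Let $p_\bullet$ be the LM with $\omega\equiv1$. Then
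$$p_S(w)=p_\bullet(w)\,\omega_a(j_S(\mathbf x))\ \text{ for marked }w,\qquad p_S(w)=p_\bullet(w)\ \text{ otherwise}. \tag{3}$$

The components $b$ can be drawn independently and uniformly in advance, so $\mathbf x$ has law $\mathcal B=\mathrm{Bernoulli}(1/3)^n$. Hence a string from $p_S$ can be generated without knowing $S$, given one pair $(\mathbf x,a)$ with $\mathbf x\sim\mathcal B$ and $\Pr[a\mid\mathbf x]=\omega_a(j_S(\mathbf x))/m$.

**The sparse family.** Fix $k$ and let $S$ range over the $k$-element sets. Let $\mathcal A=[k+1]\times\{\pm1\}$ and
$$f(j)=\tfrac12(-1)^j2^{j-k},\qquad\omega_{(l,s)}(j)=1+\frac{sl}{k+1}f(j).$$
To see that $\mathbf L$ has full column rank, suppose $\mathbf L\mathbf c=\mathbf 0$. Then $\sum_jc_j\ln(1+uf(j))$ vanishes at the $k+2$ points $u=l/(k+1)$, $0\le l\le k+1$. By Rolle's theorem, its derivative
$$\sum_j\frac{c_jf(j)}{1+uf(j)}$$
has $k+1$ zeros. Its numerator has degree at most $k$, so it vanishes identically. The $f(j)$ are distinct and nonzero, which forces $\mathbf c=\mathbf 0$. By (2), $\kappa=O_k(n)$.

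Take the reference LM $p_0=p_\bullet$. By (3), $\mathrm{TV}(p_S,p_0)=\Omega_k(1/n)$. The functions
$$\chi_S(\mathbf x)=f(j_S(\mathbf x))=\tfrac12\prod_{i\in S}\frac{1-3x_i}2$$
are pairwise orthogonal under $\mathcal B$.

**The dense family.** Let $k=n$. Let $S$ range over at least $e^{n/8}$ sets with pairwise symmetric differences of size at least $n/4$. Greedy selection and Hoeffding's inequality provide such sets. Put
$$\theta=\pi+\frac\pi{2n+2},\qquad\alpha=\frac1{4(n+1)^3},\qquad Q_l(j)=\frac{1-\cos(\theta(j-l))}2.$$
For $0\le l,j\le n$ we have $Q_l(l)=0$ and $Q_l(j)\ge(n+1)^{-2}$ when $j\ne l$. Indeed, modulo $2\pi$, the angle $\theta|j-l|$ lies in $[\pi/(n+1),\pi/2]$ for even $|j-l|$ and in $[\pi,3\pi/2]$ for odd $|j-l|$.

Let $\mathcal A=\{0,\dots,n\}\times[3]$ and
$$\omega_{(l,1)}=\alpha+Q_l,\qquad\omega_{(l,2)}=2\alpha+Q_l,\qquad\omega_{(l,3)}=3-3\alpha-2Q_l.$$
Subtracting row $(l,1)$ of $\mathbf L$ from row $(l,2)$, for each $l$, gives a square matrix. Its diagonal entries are $\ln2$, and its other entries lie in $[0,1/(4(n+1))]$. Thus $\sigma_{\min}(\mathbf L)\ge(\ln2-1/4)/\sqrt2$, and (2) gives $\kappa=O(n^4)$.

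Define $p_0$ by replacing every $Q_l(j)$ with $1/2$. The element $a=(j_S(\mathbf x),1)$ alone shows that $\mathrm{TV}(p_S,p_0)=\Omega(1/n)$. Let $\chi_S(\mathbf x)=e^{\mathrm i\theta j_S(\mathbf x)}$. Since $|2/3+e^{\mathrm i\theta}/3|^2\le5/9$, distinct sets in the family satisfy
$$|\mathbb E_{\mathcal B}\,\chi_S\overline{\chi_{S'}}|\le(5/9)^{n/8}.$$

**A distinguishing event.** In either family, choose $\epsilon$ of the stated order with $\mathrm{TV}(p_S,p_0)\ge4\epsilon$ for all $S$. For a hypothesis $\hat p$, let $\mathcal T=\{w:\hat p(w)>p_0(w)\}$. If $\mathrm{TV}(\hat p,p_S)\le\epsilon$, then
$$p_S(\mathcal T)-p_0(\mathcal T)\ge\mathrm{TV}(\hat p,p_0)-\epsilon\ge2\epsilon. \tag{4}$$

**Proof of Theorem 4.1.** Let $\mathcal S$ be the family of sets and $\tau$ the stated tolerance. For large $n$, we have $\tau\le\epsilon$, and the pairwise correlations of the $\chi_S$ are at most $\tau^2/2$.

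In both families, $\omega_a(j_S(\mathbf x))$ differs from its value in $p_0$ by $\operatorname{Re}(c_a\chi_S(\mathbf x))$, for constants $|c_a|\le1$. The marked strings with register $\mathbf x$ have $p_\bullet$-mass at most $\mathcal B(\mathbf x)$. By (3), every query $\phi$ therefore satisfies
$$\mathbb E_{p_S}\phi-\mathbb E_{p_0}\phi=\operatorname{Re}\,\mathbb E_{\mathcal B}[\Phi\chi_S]$$
for a function $\Phi$ with $|\Phi|\le1$ that does not depend on $S$.

Suppose this difference exceeds $\tau$ in magnitude for $J$ sets. The Gram matrix of their $\chi_S$ has norm at most $1+J\tau^2/2$. Hence $J\tau^2\le1+J\tau^2/2$, so $J\le2/\tau^2$.

Fix the random bits of a learner that makes $q$ queries, and answer each query by its expectation under $p_0$. Treat the indicator of the resulting event $\mathcal T$ as one more query. For all but $2(q+1)/\tau^2$ sets $S$, all $q+1$ answers are valid for $p_S$. By (4), the learner fails on these sets.

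Averaging over the random bits and over $S$, success with probability $2/3$ requires $q+1\ge|\mathcal S|\tau^2/3$. This is $\Omega_k(n^{k/2})$ for the sparse family and $2^{\Omega(n)}$ for the dense one. ∎

**Proof of Theorem 4.2.** Convert each labeled vector $\mathbf u$ into a pair $(\mathbf x,a)$ as follows. If $u_i=1$, set $x_i=0$. If $u_i=-1$, set $x_i=1$ with probability $2/3$ and $x_i=0$ otherwise. Then $\mathbf x\sim\mathcal B$ and $\mathbb E[u_i\mid x_i]=(1-3x_i)/2$. Given $\mathbf x$, a noisy parity label thus has mean $f(j_S(\mathbf x))$.

Choose $l\in[k+1]$ uniformly. Let $s$ be the label with probability $l/(k+1)$ and a uniform sign otherwise, and put $a=(l,s)$. The resulting pair generates a string from $p_S$ in the parity case, and from $p_0$ in the random case.

Run the learner on these strings, stopping it at its time bound. Compute $\mathcal T$ by comparing approximations of $\hat p(w)$ and $p_0(w)$ with relative error $\epsilon/4$. This loses at most $\epsilon/2$ in (4). If the learner returns no valid hypothesis, take $\mathcal T$ empty.

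Compare the frequencies of $\mathcal T$ among $O(\epsilon^{-2})$ fresh converted strings and as many strings from $p_0$. Their expectations agree in the random case. They differ by at least $\epsilon$ in the parity case whenever the learner succeeds. Since $\kappa$ and $1/\epsilon$ are $O_k(n)$, the total time is $O_k(n^{O(c)})$. ∎

### A.4 Learning from Prompts

In this section, *polynomial* means at most $(\kappa W/\epsilon)^{O(1)}$. All parameters below can be chosen from $\kappa$, $W$, and $\epsilon$ alone. Set
$$\eta=\min\Big\{\frac\epsilon{4\kappa},\frac1{4W\kappa^2}\Big\},\qquad\gamma=\frac\eta{24\kappa}.$$
Write $\boldsymbol\theta=(\mathbf A,\mathbf B)$ for the parameters of (1), and $X(\mathbf z)=(\mathbf z,\mathbf z\mathbf z^\top)$.

**Lemma A.2.** *For each $y$ there is $\boldsymbol\theta^*=(\mathbf A^*,\mathbf B^*)$ of polynomial norm, with $\mathbf A^*\succeq0$, that has the following property. Let $\|\mathbf s-\mathbf z(w)\|\le\eta$, $\mathbf x=(\mathbf s,1)$, and $\mathbf z'=\mathbf z(wy)$. Then every $X=(\mathbf z,\mathbf Z)\in\mathcal K$ with $\|\mathbf z-\mathbf z'\|\ge\eta/4$ satisfies*
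$$\mathcal E_{\boldsymbol\theta^*}(\mathbf x,X)-\mathcal E_{\boldsymbol\theta^*}(\mathbf x,X(\mathbf z'))\ge3\gamma.$$

*Proof.* Put $\mathbf h'=\mathbf h(wy)$ and $\mathbf a=4(\mathbf U\mathbf F\mathbf s+\mathbf v_y)-2\cdot\mathbf 1$. The true pre-activations are integers, and $\|4\mathbf U\mathbf F(\mathbf s-\mathbf z(w))\|_\infty\le1$. Hence $a_i\ge1$ when $h'_i=1$, and $a_i\le-1$ when $h'_i=0$.

Define $\mathbf B^*$ by $\mathbf B^*\mathbf x=\mathbf F^\top\mathbf a$. Define a linear map $\mathbf R$ by
$$\mathbf RX=\Big((\mathbf f_i^\top\mathbf Z\mathbf f_i-\mathbf f_i^\top\mathbf z)_{i\le D},\ (\mathbf I-\mathbf E\mathbf F)\mathbf z\Big).$$
Then $\mathbf RX(\mathbf z')=\mathbf 0$. With $\mathbf A^*=\lambda\mathbf R^\top\mathbf R$, the energy difference equals
$$\lambda\|\mathbf RX\|^2+\langle\mathbf a,\mathbf h'-\mathbf F\mathbf z\rangle. \tag{5}$$

Let $C$ be a polynomial upper bound on $D+\|\mathbf a\|_1+1$, and let $\zeta=\eta/(8\kappa C)$. First suppose $\|\mathbf RX\|\le\zeta^2$. Since $\mathbf Z\succeq\mathbf z\mathbf z^\top$, each coordinate $u$ of $\mathbf F\mathbf z$ satisfies $u^2-u\le\zeta^2$, so it lies in $[-\zeta,1+\zeta]$. Clipping these coordinates to $[0,1]$ and using the signs of the $a_i$ gives
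$$\langle\mathbf a,\mathbf h'-\mathbf F\mathbf z\rangle\ge\|\mathbf h'-\mathbf F\mathbf z\|_1-\zeta(D+\|\mathbf a\|_1).$$
Also $\mathbf z'-\mathbf z=\mathbf E(\mathbf h'-\mathbf F\mathbf z)-(\mathbf I-\mathbf E\mathbf F)\mathbf z$, so
$$\|\mathbf z'-\mathbf z\|\le\kappa\|\mathbf h'-\mathbf F\mathbf z\|_1+\zeta^2.$$
Thus (5) is at least $\eta/(4\kappa)-\zeta C=3\gamma$.

If instead $\|\mathbf RX\|>\zeta^2$, then (5) is at least $\lambda\zeta^4-3\kappa^2C$. A polynomial $\lambda$ makes this at least $3\gamma$. ∎

**Proof of Theorem 5.1.**

*The hypothesis.* Keep parameters $\boldsymbol\theta_y$ for each symbol, initially zero. A state is a logit estimate $\mathbf s$, and the initial state estimates $\mathbf z(\varnothing)$ to error $\eta$.

On symbol $y$, find $\hat X\in\mathcal K$ that minimizes $\mathcal E_{\boldsymbol\theta_y}((\mathbf s,1),\cdot)$ to additive error $\gamma$. Fact A.1 applies, since $\mathcal K$ is convex and bounded and contains the ball of radius $1/4$ about $(\mathbf 0,\mathbf I/2)$. Round the $\mathbf z$-part of $\hat X$ to a fixed grid, with error at most $\eta/8$, to obtain the next state $\mathbf s'$. This defines a DPFSA.

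*The update.* Generate a string from $p$ by prompting. Estimate the logits at all its prefixes to error $\nu\le\eta/8$, and run the hypothesis along it. A *mistake* is a transition whose new state $\mathbf s'$ is more than $\eta/2$ from the corresponding estimate $\tilde{\mathbf z}$. A string without mistakes is accurate.

Consider the first mistake on a string, with symbol $y$ and true new logits $\mathbf z'$. The incoming state has error at most $\eta$, and the $\mathbf z$-part of $\hat X$ is at least $\eta/4$ from $\mathbf z'$. So Lemma A.2 applies. The energy $\mathcal E_{\boldsymbol\theta^*}(\mathbf x,X(\mathbf z))$ has a polynomial Lipschitz constant on $\|\mathbf z\|\le2\kappa$. For a suitable inverse-polynomial $\nu$, it follows that
$$\mathcal E_{\boldsymbol\theta^*}(\mathbf x,\hat X)-\mathcal E_{\boldsymbol\theta^*}(\mathbf x,X(\tilde{\mathbf z}))\ge2\gamma.$$
The same difference under $\boldsymbol\theta_y$ is at most $\gamma$, because $X(\tilde{\mathbf z})\in\mathcal K$.

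As a function of $\boldsymbol\theta$, this difference is $\langle\boldsymbol\theta,\boldsymbol\Delta\rangle$ for a known vector $\boldsymbol\Delta$, whose norm has a polynomial bound $G$. We have shown that $\langle\boldsymbol\theta^*-\boldsymbol\theta_y,\boldsymbol\Delta\rangle\ge\gamma$. Adding $(\gamma/G^2)\boldsymbol\Delta$ to $\boldsymbol\theta_y$ therefore decreases $\|\boldsymbol\theta_y-\boldsymbol\theta^*\|^2$ by at least $\gamma^2/G^2$.

Next project the $\mathbf A$-part onto the positive semidefinite cone, which cannot increase this distance. Compute the projection to a fixed inverse-polynomial precision, adding a small multiple of $\mathbf I$ to keep it semidefinite. The precision can be chosen to retain a decrease of $\gamma^2/(2G^2)$. The total number of updates over all symbols thus has a polynomial bound $J$.

*Termination.* Process fresh strings, updating at the first mistake of each. Stop after
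$$n_0=\big\lceil(2/\epsilon)\ln(4(J+1)/\epsilon)\big\rceil$$
consecutive strings without a mistake. This takes at most $(J+1)n_0$ strings when the estimates are correct. Lengths have geometric tails. With polynomially many prompts, all these strings have polynomial length and all estimates have the stated precision, except with probability $\epsilon/2$. The learner aborts if it exceeds the resulting time bound.

A hypothesis whose inaccurate strings have mass above $\epsilon/2$ meets none of them in $n_0$ draws with probability at most $\epsilon/(4(J+1))$. There are at most $J+1$ hypotheses. With probability at least $1-\epsilon$, the final one is therefore accurate on mass at least $1-\epsilon/2$. Lemma 2.3 gives $\mathrm{TV}(p,\hat p)\le\epsilon/2+2\kappa\eta\le\epsilon$. ∎
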